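\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{defin*}{Definition}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\st}{\mathsf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\esep}{\varepsilon_{\mathrm{sep}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A threshold for bound entanglement in random Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lepp\"aj\"arvi, Nechita and Sengupta introduced random quantum covariance matrices (RQCM) and proved that, for many modes, adding any fixed amount of noise gives them a positive partial transpose (PPT). We study these states without the noise. For every number of modes and every bipartition, an RQCM is PPT with probability exactly $1/2$. For the normalized ensemble with a fixed variance parameter and $n\to\infty$ modes, we find a threshold at $n^{2/3}$ modes in the smaller subsystem, located up to powers of $\log n$. Below it, the probability of separability tends to $1/2$. Above it, this probability tends to $0$, so that asymptotically half of the states are bound entangled. We obtain the limit law of the smallest eigenvalue in the PPT test on both sides of the threshold. For every bipartition, noise of order $n^{-2/3}\log^8n$ makes the state separable with probability tending to one.

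\bigskip
\noindent\textbf{Keywords.} Gaussian state, random matrices, PPT criterion, bound entanglement, extendibility, Tracy--Widom distribution.

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 81P40, 60B20.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Random states show which kinds of quantum correlations are typical. In finite dimension, the thresholds for the PPT property and for separability of random induced states are known, and bound entanglement is typical between them \cite{Aub12,ASY14}. For mixed Gaussian states, the same questions can be asked of the following ensemble, due to Lepp\"aj\"arvi, Nechita and Sengupta \cite{LNS24}.

\begin{defin*}
Let $\sigma>0$, and let $G$ be a $2n\times2n$ GOE matrix whose entries have variance $\sigma^2/(2n)$ off the diagonal and $\sigma^2/n$ on it. The normalized \emph{random quantum covariance matrix} is
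\[
S:=G+\lambda_{\max}(\ii J_{2n}-G)\,I_{2n},\qquad
J_{2n}=\big[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big]^{\oplus n}.
\]
Its law is denoted by $\mathrm{RQCM}(2n,\sigma/\sqrt{2n})$.
\end{defin*}

Split the modes as $n=m+l$ with $1\le l\le m$, and put
\[
\nu:=\lambda_{\min}\big(S+\ii(J_{2m}\oplus-J_{2l})\big),\qquad
\esep:=\min\{\varepsilon\ge0: S+\varepsilon I\text{ is separable}\}.
\]
The state is PPT when $\nu\ge0$ \cite{Sim00,WW01}, and separable when $\esep=0$. Entangled PPT states are called \emph{bound entangled}.

The entanglement theorem of \cite{LNS24} (Theorem 4.2 there) states that $\nu\to0$ almost surely. Thus $S+\varepsilon I$ is eventually PPT for each fixed $\varepsilon>0$. This determines neither the sign of $\nu$ nor whether $S$ is separable. In the simulations of \cite[Section 6]{LNS24}, about half of the samples are PPT, while the separable fraction decreases with $n$ for even bipartitions and stays stable for $l=2$. An analytic treatment was left open.

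We strengthen that theorem and account for these observations. The first result below holds for all $n$ and $\sigma$. In the others, $\sigma$ is fixed and $n\to\infty$.
\begin{itemize}
\item For every bipartition, $S$ is \emph{PPT with probability exactly $1/2$} (Theorem \ref{thm:half}).
\item For any sequence of bipartitions, $|\nu|$ and $\esep$ are almost surely $O(n^{-2/3}\log^8n)$ (Theorem \ref{thm:noise}). So a vanishing amount of noise gives \emph{separability}.
\item If $l\ge n^{2/3}\log^{14}n$, then $S$ is \emph{entangled} with probability tending to $1$ and \emph{bound entangled} with probability tending to $1/2$. Moreover $n^{2/3}\esep\to\infty$ in probability, and the rescaled $\nu$ converges to a difference of independent Tracy--Widom variables. We also bound the extendibility degree from above (Theorem \ref{thm:large}).
\item If $l\le n^{2/3}\log^{-150}n$, then $S$ is \emph{separable} with probability tending to $1/2$ and bound entangled with probability tending to $0$. Here $\nu$ has order $\sqrt l/n$ and an explicit limit law (Theorem \ref{thm:small}).
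\end{itemize}
The powers of the logarithm are not optimized. We do not determine the probability of separability in the window between the last two regimes.

Earlier typicality results such as \cite{SDGP07,FK19} concern random pure Gaussian states and their marginals, and the RQCM ensemble was used numerically in \cite{SRA25}. The closest results in random matrix theory concern the minors of a Wigner matrix of size $N$. Their largest eigenvalues decorrelate once about $N^{2/3}$ rows are removed \cite{FN11,BCE25}, and have Gamma distributed spacings when a fixed number is removed \cite{Hua19}. Our problem involves a continuum of quaternionic deformations of a single real matrix, to which those results do not apply.

Several of our tools adapt known ideas. Deducing independence of eigenvalues from small eigenvector overlaps is the strategy of \cite{CES21,BCE25}; see also \cite{CEHK24}. Following a resolvent along characteristics is the method of \cite{HL19,AH20}. Our edge bound has the form of Lehner's formula \cite{Leh99}; see \cite{CY26} for other bounds of this type. Gaussian interpolation of a smoothed maximum appears in \cite{Cha05}.

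Section \ref{sec:ent} expresses the entanglement properties of $S$ through a family of largest eigenvalues and computes the PPT probability. Section \ref{sec:edge} locates these eigenvalues. Sections \ref{sec:large} and \ref{sec:small} treat the two sides of the threshold.

\section{Entanglement of random quantum covariance matrices}\label{sec:ent}

Throughout, $N=2n$ and $W=-G$, which has the same law as $G$. The subsystems $A$ and $B$ have $m$ and $l\le m$ modes, and $J_A=J_{2m}\oplus0$, $J_B=0\oplus J_{2l}$. We often omit identity matrices and identity tensor factors. The operator norm is $\|\cdot\|$, and the Schatten norms are $\|\cdot\|_p$.

\subsection{Separability and extendibility}

A quantum covariance matrix is a real symmetric matrix $\gamma\ge\ii J$. We use two known criteria.

\begin{known}[\cite{WW01}]\label{th:WW}
A Gaussian state with covariance matrix $S$ is separable if and only if $S\ge\gamma_A\oplus\gamma_B$ for some quantum covariance matrices $\gamma_A,\gamma_B$.
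\end{known}

A state is \emph{$k$-extendible} on $B$ if it is the marginal of a state on $A$ and $k$ copies of $B$ that is invariant under permutations of the copies.

\begin{known}[\cite{LKAW19}]\label{th:LKAW}
If a state with covariance matrix $S$ is $k$-extendible on $B$, then
$S\ge\ii J_{2m}\oplus\big[(1-\frac1k)\gamma_B+\frac1k\ii J_{2l}\big]$
for some quantum covariance matrix $\gamma_B$.
\end{known}

Let $\e_0=I_2$, let $\e_1,\e_2,\e_3$ be the Pauli matrices, and set $\e(\theta)=\cos\theta\,\e_3+\sin\theta\,\e_1$. On $\mathbb C^N\otimes\mathbb C^2$ define
\[
D_\theta:=\ii J_A\otimes\e_3+\ii J_B\otimes\e(\theta),\qquad
H_\theta:=W\otimes I_2+D_\theta,\qquad
\lambda(\theta):=\lambda_{\max}(H_\theta).
\]
We have $D_\theta^2=I$. The function $\lambda$ is $2\pi$-periodic and $1$-Lipschitz, and conjugation by $\e_3$ shows that it is even.

The next lemma is an auxiliary reformulation, for which we claim no novelty. Part (ii) combines the linear witnesses of \cite{HE06} with Jordan's normal form for two reflections \cite{Hal69}.

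\begin{lemma}\label{lem:crit}
\begin{enumerate}
\item[(i)] $\nu=\lambda(0)-\lambda(\pi)$.
\item[(ii)] $\esep=\max_{0\le\theta\le\pi}\lambda(\theta)-\lambda(0)$.
\item[(iii)] If $k\ge2$ and $S$ is $k$-extendible on $A$ or on $B$, then $\lambda(\theta)\le\lambda(0)+\theta^2/k$ for all $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $H_0$ and $H_\pi$ are the direct sums of $W+\ii(J_A\pm J_B)$ with their complex conjugates. Hence $S=\lambda(0)-W$, and (i) follows.

For (ii), we show that a real symmetric $S'$ satisfies the condition of Theorem \ref{th:WW} exactly when $S'\otimes I_2\ge D_\theta$ for all $\theta\in[0,\pi]$. A quantum covariance matrix satisfies $\gamma\ge\pm\ii J$, so
\begin{equation}\label{eq:gammaU}
\gamma\otimes I\ge\ii J\otimes U\qquad\text{for every Hermitian unitary }U.
\end{equation}
This proves necessity.

Conversely, suppose that $S'$ lies outside the closed convex set described in Theorem \ref{th:WW}. Then there is a real $Z\ge0$ with $\Tr ZS'<\inf\Tr Z(\gamma_A\oplus\gamma_B)$. After adding a small multiple of $I$, we may assume $Z>0$. Put $Y=Z^{1/2}$. Bringing the diagonal blocks of $Z$ to Williamson form shows that the infimum is at most twice the sum of their symplectic eigenvalues, which is $\|Y\ii J_AY\|_1+\|Y\ii J_BY\|_1$. Choose Hermitian unitaries $U_A,U_B$ such that these two norms equal $\Tr(Y\ii J_AYU_A^\top)$ and $\Tr(Y\ii J_BYU_B^\top)$. Then
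\[
S'\otimes I-\ii J_A\otimes U_A-\ii J_B\otimes U_B
\]
has negative expectation in the vectorization of $Y$. By Jordan's lemma, $(U_A,U_B)$ is unitarily equivalent to a direct sum of pairs $(\e_3,\e(\theta))$ with $0<\theta<\pi$ and pairs of signs. The pairs of signs are summands of the cases $\theta=0,\pi$. So $S'\otimes I_2\ge D_\theta$ fails for some $\theta$.

For (iii), suppose $S$ is $k$-extendible on $B$. Theorem \ref{th:LKAW}, its complex conjugate and \eqref{eq:gammaU} give
\[
S\otimes I_2\ge\ii J_A\otimes\e_3+\ii J_B\otimes\big(\tfrac1k\e_3+(1-\tfrac1k)U\big)
\]
for every Hermitian unitary $U$. Write $\e(\theta)-\e_3/k=rU$ with $r>0$. Then $r^2=(1-\frac1k)^2+\frac2k(1-\cos\theta)$, so $0\le r-(1-\frac1k)\le\theta^2/k$. Hence $S\otimes I_2\ge D_\theta-\theta^2/k$. The case of $A$ is the same, because conjugation by $\e(\theta/2)$ exchanges $\e_3$ and $\e(\theta)$.
\end{proof}

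\subsection{The probability of a positive partial transpose}

\begin{theorem}\label{thm:half}
For all $m,l\ge1$ and $\sigma>0$, the matrix $S$ is PPT with probability $1/2$.
\end{theorem}

\begin{proof}
Let $\Theta$ be the orthogonal matrix that reverses the momenta of $B$. The map $W\mapsto\Theta W\Theta$ preserves the law of $W$ and exchanges $\lambda(0)$ and $\lambda(\pi)$. So $\nu$ is symmetric, and it remains to show that $\PP(\nu=0)=0$.

The matrices $W+\ii(J_A\pm J_B)$ almost surely have simple spectrum, since their discriminants are nonzero polynomials in $W$. Near such a $W$, the function $\nu$ is smooth with gradient $\operatorname{Re}(v_+v_+^*-v_-v_-^*)$, where $v_\pm$ are the unit top eigenvectors. The set where $\nu=0$ and $\nabla\nu\ne0$ is a hypersurface and has measure zero.

Suppose that $\nu=0$ and $\nabla\nu=0$. Then the $N\times2$ matrices $[\operatorname{Re}v_\pm,\operatorname{Im}v_\pm]$ differ by a right orthogonal factor, so $v_-$ is a multiple of $v_+$ or of $\bar v_+$. Subtracting the eigenvalue equations gives $J_Bv_+=0$ or $J_Av_+=0$. Thus an eigenvector of one diagonal block of $W+\ii J_{2n}$ is annihilated by the off-diagonal block. This has probability zero, because the diagonal block almost surely has simple spectrum and is independent of the Gaussian off-diagonal block.
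\end{proof}

\section{The spectral edge for a large number of modes}\label{sec:edge}

From now on, positive constants $C,c$ may depend on $\sigma$, locally uniformly, but not on $n$, $l$ or $\theta$. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability decays faster than every power of $N$. For a continuous martingale $\mathcal M$ in a Euclidean space, starting at $0$ and with total quadratic variation at most $q$, we use the dimension-free bound \cite{KS91}
\begin{equation}\label{eq:mart}
\PP\big(\sup\nolimits_t|\mathcal M_t|\ge y\big)\le Ce^{-cy^2/q}.
\end{equation}

\subsection{Gaussian matrices with matrix coefficients}

Let $K$ be real antisymmetric, with independent $\mathcal N(0,\sigma^2/N)$ entries above the diagonal. On $\mathbb C^N\otimes\mathbb C^r$, $r\le4$, consider a sum $\cX=\sum_iW_i\otimes\mathsf a_i$ of at most nine terms. The $\mathsf a_i$ are Hermitian contractions, and the $W_i$ are independent, each distributed as $W$ or as $\ii K$. Put
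\[
\tr:=N^{-1}\Tr\otimes\,\mathrm{id},\qquad \eta(b):=\sigma^2\sum_i\mathsf a_ib\,\mathsf a_i,
\]
and let $Y^{\mathsf t}$ be the transpose of $Y$ in the factor $\mathbb C^N$. Computing entrywise gives
\begin{equation}\label{eq:cov}
\E[\cX Y\cX]=\eta(\tr Y)+N^{-1}\mathcal T(Y),\qquad
\E|\Tr Y\cX|^2\le CN^{-1}\|Y\|_2^2 .
\end{equation}
Here $\mathcal T(Y)=\sigma^2\sum_i\pm\mathsf a_iY^{\mathsf t}\mathsf a_i$, with a minus sign for the antisymmetric terms. Since $r\le4$, we have $\|\mathcal T(Y)\|_p\le C\|Y\|_p$ for all $p\ge1$.

For $r=2$, let $\mathcal H$ be the space of matrices $P_0\otimes\e_0+\sum_{a=1}^3\ii P_a\otimes\e_a$, with $P_0$ real symmetric and $P_1,P_2,P_3$ real antisymmetric. These are the $N\times N$ quaternion Hermitian matrices. The space $\mathcal H$ contains $D_\theta$ and $H_\theta$ and is stable under real functional calculus. If $P\in\mathcal H$, then $\tr P$ is scalar and the eigenvalues of $P$ come in equal pairs. With independent copies $W_0$ of $W$ and $K_a$ of $K$, define
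\[
V^{(2)}=\tfrac1{\sqrt2}(W_0\otimes\e_0+\ii K_3\otimes\e_3),\qquad
V^{(4)}=\tfrac12\Big(W_0\otimes\e_0+\sum_{a=1}^3\ii K_a\otimes\e_a\Big).
\]
The first is the direct sum of a GUE matrix and its conjugate. The second is a GSE matrix. For both, as for $W\otimes I_2$, we have $\eta(I)=\sigma^2I$.

\begin{lemma}\label{lem:barrier}
Fix $c_0>0$. There are constants $L_0,C,c$ such that the following holds for $L_0\le L\le N^{1/3}$ and $\tau=LN^{-1/3}$. Let $Q\ge c_0$ be deterministic, with $\|\eta(\tr Q^{-2})\|\le(1+\tau)^{-1}$. With probability at least $1-Ce^{-c\sqrt L}$, there is a Hermitian $r\times r$ matrix $Z$ such that $Q+Z-\cX>0$ and the inverse $\cR$ of this matrix satisfies
\[
\|Z-\eta(\tr Q^{-1})\|\le CN^{-2/3},\quad
\|\tr\cR-\tr Q^{-1}\|\le CN^{-1/3},\quad
\|\eta(\tr\cR^2)\|\le C/\tau .
\]
If $Q,\cX\in\mathcal H$ and $\eta(I)$ is scalar, then $Z$ can be taken scalar.
\end{lemma}

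\begin{proof}
Realize $\cX$ as the value at time $1$ of a matrix Brownian motion $\cX_t$. Solve
\[
\dot Z_t=\eta(\tr\cR_t),\qquad Z_0=0,\qquad \cR_t=(Q+Z_t-\cX_t)^{-1}
\]
for as long as the inverse exists. On this interval $\cR_t>0$. In the last case of the statement, $Z_t$ stays scalar. By It\^o's formula and \eqref{eq:cov},
\[
\dd\cR=\cR\,\dd\cX\,\cR+N^{-1}\cR\mathcal T(\cR)\cR\,\dd t,\qquad
\dd\cR\,\dd\cR=\cR\big(F+N^{-1}\mathcal T(\cR^2)\big)\cR\,\dd t,
\]
where $F=\eta(\tr\cR^2)$. Put $T=\Tr\cR^3$, so that $\|\cR\|_p\le T^{1/3}$ for $p\ge3$. Since $\eta\circ\tr$ is a positive map, $\eta(\tr\cR F\cR)\le\|F\|F$. H\"older's inequality then gives the following bounds, where the drift of $F$ is bounded in the positive semidefinite order.
\[
\begin{array}{c|c|c}
\text{process}&\text{drift}&\text{rate of quadratic variation}\\\hline
\tr\cR&O(N^{-2}T)&O(N^{-3}T^{4/3})\\
F&\le\|F\|F+CN^{-2}T^{4/3}&O(N^{-3}T^2)\\
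\log T&\le3\|F\|+CN^{-1}T^{2/3}&O(N^{-1}T^{2/3})
\end{array}
\]

Let $w_t=\exp(-\int_0^t\|F\|)$, $s=1+\tau-t$ and $x=N^{1/3}s\ge L$. Stop at time $1$, or at the first time that $w_t\le s/4$ or $w_t^3T_t\ge e^2T_0$. Since $T_0\le CN$, we have $T\le CNw^{-3}\le CNs^{-3}$ up to this time. In particular the solution exists up to it.

We integrate the bounds in the table from $0$ to $t$. The accumulated drift of $\log(w^3T)$ is at most $C/L$, and so is its quadratic variation. For $wF$ and $N^{1/3}\tr\cR$, the accumulated drift is at most $Cx^{-2}$ (from above and in norm, respectively), and the quadratic variation is at most $Cx^{-3}$. Apply \eqref{eq:mart} to the first process, and to the other two for each dyadic range of $x$. With probability at least $1-Ce^{-c\sqrt L}$, up to the stopping time,
\begin{equation}\label{eq:boot}
w^3T\le eT_0,\qquad w\|F\|\le\frac1{1+\tau}+Cx^{-5/4},\qquad
\|\tr\cR_t-\tr Q^{-1}\|\le CN^{-1/3}x^{-5/4}.
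\end{equation}
Now $\dot w=-w\|F\|$ and $\int_0^1x^{-5/4}\dd t\le CN^{-1/3}=C\tau/L$. Therefore
\[
w_t\ge\frac{s}{1+\tau}-\frac{C\tau}{L}\ge\frac s3
\]
if $L_0$ is large. So the stopping time equals $1$. The three estimates follow from \eqref{eq:boot}, the first by integration in $t$ and the third from $w_1\ge\tau/3$.
\end{proof}

\subsection{Location of the edge}

For $u>1$, let $M(u)=u/(u^2-1)$. Then $\tr(u-D_\theta)^{-1}=M(u)$ and $\tr(u-D_\theta)^{-2}=-M'(u)$. The function $u+\sigma^2M(u)$ has positive second derivative and attains its minimum at the point $u_*>1$ given by
\begin{equation}\label{eq:ustar}
(u_*^2-1)^2=\sigma^2(u_*^2+1),\qquad\text{that is,}\qquad
u_*^2=1+\tfrac\sigma2\big(\sigma+\sqrt{\sigma^2+8}\big).
\end{equation}
Put $M_*=M(u_*)$ and $R=R(\sigma)=u_*+\sigma^2M_*$. This is the edge computed in \cite[Proposition 4.1]{LNS24}. It is a smooth function of $\sigma$, with $R'(\sigma)=2\sigma M_*$.

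\begin{prop}\label{prop:edge}
Let $X$ be $H_\theta$ or $D_\theta+V^{(4)}$. Let $\mu_1\ge\dots\ge\mu_N$ be its eigenvalues, with each pair listed once, and put $\st(z)=N^{-1}\sum_k(z-\mu_k)^{-1}$. There is a constant $L_1$ such that, for large $N$, $L_1\le L\le\log^4N$ and $\tau=LN^{-1/3}$, the following holds with probability at least $1-Ce^{-c\sqrt L}$. We have $|\mu_1-R|\le C\tau^2$, and there is a real $z_*$ with
\[
c\tau^2\le z_*-\mu_1\le C\tau^2,\qquad|\st(z_*)-M_*|\le C\tau,\qquad|\st'(z_*)|\le C/\tau .
\]
\end{prop}

\begin{proof}
For a large constant $C_1$, Lemma \ref{lem:barrier} applies to $Q=u_*+jC_1\tau-D_\theta$ with $j=1,2,3$. It gives real numbers $z_j>\mu_1$ with $|\st'(z_j)|\le C/\tau$ and
\[
z_j=R+c_1j^2\tau^2+O(\tau^3+N^{-2/3}),\qquad
\st(z_j)=M_*-c_2j\tau+O(\tau^2+N^{-1/3}),
\]
where $c_1,c_2>0$. Consider the difference quotients
\[
d_j=\frac{\st(z_j)-\st(z_{j+1})}{z_{j+1}-z_j}=\frac1N\sum_k\frac1{(z_j-\mu_k)(z_{j+1}-\mu_k)} .
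\]
For large $L_1$ and $N$, the ratio $d_1/d_2$ is close to $5/3$, hence at least $3/2$. Termwise comparison gives $d_1/d_2\le(z_3-\mu_1)/(z_1-\mu_1)$. Therefore $z_1-\mu_1\le2(z_3-z_1)\le C\tau^2$. Take $z_*=z_2$.
\end{proof}

The following consequence contains \cite[Theorem 4.2]{LNS24}.

\begin{theorem}\label{thm:noise}
Fix $\sigma>0$. There is a constant $C$ such that, for any sequence of bipartitions,
\[
|\nu|+\esep\le Cn^{-2/3}\log^8n
\]
with overwhelming probability. In particular, this holds almost surely for all large $n$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:edge} with $L=\log^4N$ on a grid of angles of mesh $1/N$. Since $\lambda$ is Lipschitz, $\sup_\theta|\lambda(\theta)-R|\le CN^{-2/3}\log^8N$ w.o.p. Conclude with Lemma \ref{lem:crit} and the Borel--Cantelli lemma.
\end{proof}

In the rest of the paper, $\tau=N^{-1/3}\log^4N$.

\section{Bipartitions with two large subsystems}\label{sec:large}

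The limit law of $\nu$ requires the following special case of \cite[Theorem 1.1]{CP16}. It is not needed for the statements on entanglement.

\begin{known}[\cite{CP16}]\label{th:CP}
Let $U$ be an $N\times N$ GUE matrix with entries of variance $\sigma^2/N$. Let $D$ be deterministic and Hermitian, with eigenvalues $\pm1$ of multiplicity $N/2$ each. There is a constant $\gamma_\sigma>0$ such that $N^{2/3}(\lambda_{\max}(D+U)-R)/\gamma_\sigma$ converges in law to the GUE Tracy--Widom distribution.
\end{known}

\begin{theorem}\label{thm:large}
Fix $\sigma>0$ and suppose that $n^{2/3}\log^{14}n\le l\le n/2$. As $n\to\infty$:
\begin{enumerate}
\item[(i)] $n^{2/3}\esep\to\infty$ in probability. In particular,
\[
\PP(S\text{ is separable})\to0,\qquad\PP(S\text{ is PPT and entangled})\to\tfrac12 .
\]
\item[(ii)] If $k\ge l^{-1}n^{4/3}\log^{14}n$, the probability that $S$ is $k$-extendible on $A$ or on $B$ tends to $0$.
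\item[(iii)] $(2n)^{2/3}\nu/\gamma_\sigma$ converges in law to the difference of two independent GUE Tracy--Widom variables.
\end{enumerate}
\end{theorem}

We shall show that $\lambda$ takes asymptotically independent values at many angles, so that $\lambda(0)$ is unlikely to be the largest of them.

Fix an integer $p\ge1$, on which constants may now depend. Let $\theta_j=j\Delta$ for $0\le j\le p$, where either $0<p\Delta\le\pi/2$, or $p=1$ and $\Delta=\pi$. Put $g=\Delta^2l/n$. Let $\beta_j=2$ if $\theta_j\in\{0,\pi\}$, and $\beta_j=4$ otherwise. Take copies $V_j$ of $V^{(\beta_j)}$, independent of each other and of $W$, and set
\[
X_j=X_j(s):=D_{\theta_j}+\sqrt{1-s}\,W+\sqrt s\,V_j,\qquad0\le s\le1 .
\]
Call a triple $(j,k,a)$ with $0\le a\le3$ \emph{admissible} if one of the following holds:
\[
j\ne k;\qquad j=k,\ \beta_j=4,\ a\in\{1,2,3\};\qquad j=k,\ \beta_j=2,\ a\in\{1,2\}.
\]

\subsection{Overlaps of eigenvectors}

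\begin{lemma}\label{lem:overlap}
There is a constant $C_2$ such that, with $E=R+C_2\tau^2$, the following holds w.o.p.\ for each $s$ and each admissible $(j,k,a)$, with uniform probability bounds. We have $X_j<E$, $X_k<E$ and
\[
\big\|(E-X_j)^{-1/2}\,\e_a\,(E-X_k)^{-1/2}\big\|\le\frac C{\tau(s+g)} .
\]
If $j=k$ and $\beta_j=2$, then $g$ may be replaced by $1$.
\end{lemma}

\begin{proof}
Fix $j,k$, and let $\mathcal E$ be the span of the $\e_a$ for which $(j,k,a)$ is admissible. On $2\times2$ matrices with the Hilbert--Schmidt product, define the self-adjoint contraction
\[
\mathcal K(b)=\tfrac mn\,\e_3b\,\e_3+\tfrac ln\,\e(\theta_j)\,b\,\e(\theta_k).
\]
By \eqref{eq:ustar} and the identity $(u-D_\theta)^{-1}=(u+D_\theta)/(u^2-1)$,
\[
\mathcal L(b):=\sigma^2\tr\big[(u_*-D_{\theta_j})^{-1}b\,(u_*-D_{\theta_k})^{-1}\big]=\frac{u_*^2b+\mathcal K(b)}{u_*^2+1}.
\]
Since $\e_3\e(\theta)=\exp(\ii\theta\e_2)$, the map $\mathcal K^2$ acts as the scalar
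\[
1-\frac{2ml}{n^2}\big(1-\cos(\theta_j\mp\theta_k)\big),
\]
with the upper sign on $\operatorname{span}(\e_0,\e_2)$ and the lower sign on $\operatorname{span}(\e_1,\e_3)$. If $j=k$, then $\mathcal K\e_0=\e_0$ and $\mathcal K\e_2=-\e_2$. If also $\beta_j=2$, then $\mathcal K\e_1=-\e_1$. So in every case $\mathcal E$ is invariant, and $\mathcal K\le1-cg$ on $\mathcal E$. Hence
\begin{equation}\label{eq:stab}
\mathrm{id}-(1-s)\mathcal L\ge c(s+g)\quad\text{on }\mathcal E .
\end{equation}
When $j=k$ and $\beta_j=2$, we have $\mathcal K=-\mathrm{id}$ on $\mathcal E$, and \eqref{eq:stab} holds with $1$ in place of $g$.

By \eqref{eq:stab}, there is $b\in\mathcal E$ with $\|b\|\le\tau$ and $b-(1-s)\mathcal L(b)=h\e_a$, where $h=c'\tau(s+g)$ and $c'>0$ is a constant. We apply Lemma \ref{lem:barrier} with $r=4$ to
\[
\cX=(X_j-D_{\theta_j})\oplus(X_k-D_{\theta_k}),\qquad
Q=\begin{bmatrix}u-D_{\theta_j}&-b\\-b^*&u-D_{\theta_k}\end{bmatrix},\qquad u=u_*+C_1\tau .
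\]
Here $\eta(I)=\sigma^2I$ and $\tr Q^{-2}=-M'(u)+O(\|b\|)$, so the hypothesis holds when $C_1$ is large.

On an off-diagonal block $b'$, the map $\eta$ acts as $\sigma^2(1-s)b'$, with an extra term when $j=k$. That term is $\sigma^2s$ times the average of $\e_ib'\e_i$ over the Pauli matrices occurring in $V_j$ (including $\e_0$), and it vanishes for $b'\in\mathcal E$. Expanding $Q^{-1}$ to first order in $b$, we obtain w.o.p.
\[
0<Q+Z-\cX=\begin{bmatrix}R-X_j&-h\e_a\\-h\e_a&R-X_k\end{bmatrix}+O(\tau^2).
\]
For large $C_2$, the block matrix with $E$ in place of $R$ is therefore positive definite. So the norm in the statement is at most $1/h$.
\end{proof}

\subsection{Asymptotic independence}

Let $F_j(x)=\PP\big(\lambda_{\max}(D_{\theta_j}+V_j)\le R+xN^{-2/3}\big)$.

\begin{prop}\label{prop:indep}
Suppose that $g\ge N^{-1/3}\log^{13}N$. For fixed $x_0,\dots,x_p\in\mathbb R$ and $\varepsilon>0$,
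\[
\prod_jF_j(x_j-\varepsilon)-o(1)\le\PP\big(\lambda(\theta_j)\le R+x_jN^{-2/3}\ \forall j\big)\le\prod_jF_j(x_j+\varepsilon)+o(1).
\]
\end{prop}

\begin{proof}
For fixed real numbers $y_j$, put
\[
q=N^{2/3}\log^2N,\quad P_j=e^{q(X_j-R-y_jN^{-2/3})},\quad T=\sum_j\Tr P_j,\quad\Phi(s)=\frac1{1+T}.
\]
If $\lambda_{\max}(X_j)\le R+(y_j-\varepsilon/2)N^{-2/3}$ for all $j$, then $\Phi=1-o(1)$. If $\lambda_{\max}(X_j)\ge R+(y_j+\varepsilon/2)N^{-2/3}$ for some $j$, then $\Phi=o(1)$. The matrices $X_j(1)$ are independent and $X_j(0)=H_{\theta_j}$. Taking $y_j=x_j\pm\varepsilon/2$, it therefore suffices to prove $\E\Phi(1)-\E\Phi(0)\to0$.

For deterministic $P,P'\in\mathcal H$, expansion in the Pauli basis gives
\begin{align*}
\E[\Tr PW\,\Tr P'W]&=\frac{\sigma^2}N\sum_{a=0}^3\Tr(P\e_aP'\e_a),\\
\E[WPW]&=\frac{\sigma^2}{2N}\Big(\Tr P-2P+\sum_{a=0}^3\e_aP\e_a\Big).
\end{align*}
With $V^{(4)}$ in place of $W$, the same formulas hold with only the term $a=0$ in the sums. With $V^{(2)}$, and $P,P'$ commuting with $\e_3$, they hold with only the terms $a=0,3$. The omitted terms are exactly the admissible ones. Gaussian integration by parts thus gives
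\begin{equation}\label{eq:interp}
\Big|\frac{\dd}{\dd s}\E\Phi\Big|\le\frac{Cq^2}N\,\E\Big[\frac{\Sigma_1}{(1+T)^3}+\frac{\Sigma_2}{(1+T)^2}\Big],
\end{equation}
where, with sums over admissible triples,
\[
\Sigma_1=\sum_{(j,k,a)}\Tr(P_j\e_aP_k\e_a),\qquad
\Sigma_2=\sum_{(j,j,a)}\int_0^1\Tr(P_j^t\e_aP_j^{1-t}\e_a)\,\dd t .
\]
We always have $0\le\Sigma_1\le CT^2$ and $0\le\Sigma_2\le CT$. Hence the complement of the event in Lemma \ref{lem:overlap} contributes less than any power of $1/N$.

On that event, expand both sums in eigenvectors. An eigenvalue $\mu<R-2\tau^2$ of $X_j$ gives an eigenvalue of $P_j$ smaller than $e^{-q\tau^2}=e^{-\log^{10}N}$, which is negligible. If $v$ is a unit eigenvector of $X_j$ with eigenvalue $\mu\ge R-2\tau^2$, the lemma gives
\begin{equation}\label{eq:ov}
\sum_{v'}\frac{|v^*\e_av'|^2}{E-\mu'}\le\frac{C(E-\mu)}{\tau^2(s+g)^2}\le\frac C{(s+g)^2},
\end{equation}
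where $v'$ runs over an orthonormal eigenbasis of $X_k$, with eigenvalues $\mu'$. If also $\mu'\ge R-2\tau^2$, then $|v^*\e_av'|^2\le C\tau^2(s+g)^{-2}$. So $\Sigma_1\le C\tau^2(s+g)^{-2}T^2+N^{-10}T$.

In $\Sigma_2$, by symmetry, it suffices to consider pairs $\mu\ge\mu'$. If $w\ge w'$ are the corresponding eigenvalues of $P_j$ and $\mu\ge R-2\tau^2$, then
\[
\int_0^1w^t(w')^{1-t}\dd t\le w\min\Big(1,\frac1{q(\mu-\mu')}\Big)\le\frac{C\tau^2w}{E-\mu'},
\]
because $E-\mu\le C\tau^2$ and $1/q\le\tau^2$. By \eqref{eq:ov}, $\Sigma_2\le C\tau^2(s+g)^{-2}T+N^{-10}$. Integrating \eqref{eq:interp} over $s$,
\[
|\E\Phi(1)-\E\Phi(0)|\le\frac{Cq^2\tau^2}{Ng}+o(1)=\frac{CN^{-1/3}\log^{12}N}{g}+o(1)\to0.\qedhere
\]
\end{proof}

We also need to know that the quaternionic variables take arbitrarily large values on the scale $N^{-2/3}$.

\begin{lemma}\label{lem:tail}
For each $x\in\mathbb R$ there is $c_x>0$ such that, for large $N$ and all $\theta,l$,
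\[
\PP\big(\lambda_{\max}(D_\theta+V^{(4)})>R+xN^{-2/3}\big)\ge c_x .
\]
\end{lemma}

\begin{proof}
We use Proposition \ref{prop:edge} with a constant $L$ for which the failure probability is at most $1/10$. We may assume $x$ so large that $z:=R+xN^{-2/3}$ exceeds the point $z_*$ of that proposition. Constants below may depend on $x$.

Let $s=N^{-1/3}$. Write the matrix as $X=X'+\sqrt s\,V''$ with $X'=D_\theta+\sqrt{1-s}\,V'$, where $V',V''$ are independent copies of $V^{(4)}$. With probability at least $9/10$,
\begin{equation}\label{eq:tail1}
\mu':=\lambda_{\max}(X')\ge R(\sigma\sqrt{1-s})-CN^{-2/3}\ge R-s\sigma^2M_*-CN^{-2/3}.
\end{equation}
View these as $N\times N$ quaternion matrices and diagonalize $X'$. By the invariance of the GSE, in the new basis
\[
X=\begin{bmatrix}\mu'+\zeta&\xi^*\\\xi&X^\perp\end{bmatrix},
\]
where $\zeta$, $\xi$ and $(\mu',X^\perp)$ are independent. The real Gaussian $\zeta$ has variance $\sigma^2N^{-4/3}/2$. The entries of $\xi$ are independent quaternion Gaussians with $\E|\xi_i|^2=s\sigma^2/N$.

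On the event of Proposition \ref{prop:edge} for $X$, convexity gives $\st(z)\ge\st(z_*)-(z-z_*)|\st'(z_*)|\ge M_*-CN^{-1/3}$. By interlacing, the eigenvalues $\mu_k^\perp$ of $X^\perp$ then lie below $z$ and satisfy
\[
\frac1N\sum_k\frac1{z-\mu_k^\perp}\ge M_*-CN^{-1/3},\qquad
\frac1N\sum_k\frac1{(z-\mu_k^\perp)^2}\le CN^{1/3}.
\]
These conditions involve only $X^\perp$, and they hold with probability at least $9/10$. Given such an $X^\perp$, the variance of $\xi^*(z-X^\perp)^{-1}\xi$ is at most $CN^{-4/3}$. By Chebyshev's inequality and \eqref{eq:tail1}, with probability at least $1/2$,
\[
X^\perp<z\qquad\text{and}\qquad\mu'+\xi^*(z-X^\perp)^{-1}\xi\ge R-CN^{-2/3}.
\]
Independently of this event, $\zeta>(x+C)N^{-2/3}$ with probability bounded below. When both occur, the Schur complement of $z-X^\perp$ in $z-X$ is negative, so $\lambda_{\max}(X)>z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
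Choose $\Delta$ so that $g=N^{-1/3}\log^{13}N$. The assumption on $l$ gives $\Delta\to0$, so every fixed $p$ is allowed. For fixed $x,y>0$, Proposition \ref{prop:indep} and Lemma \ref{lem:tail} yield
\[
\PP\Big(\max_{j\le p}\lambda(\theta_j)\le\lambda(0)+yN^{-2/3}\Big)
\le\PP\big(\lambda(0)>R+xN^{-2/3}\big)+(1-c_{x+y+1})^p+o(1).
\]
By Proposition \ref{prop:edge}, $N^{2/3}(\lambda(0)-R)$ is tight. Choosing first $x$ and then $p$ large makes the upper limit of the right side arbitrarily small.

Part (i) now follows from Lemma \ref{lem:crit}(ii) and Theorem \ref{thm:half}. Part (ii) follows from Lemma \ref{lem:crit}(iii), since $\theta_p^2/k=o(N^{-2/3})$ for fixed $p$. For (iii), apply Proposition \ref{prop:indep} with $p=1$ and $\Delta=\pi$, then Theorem \ref{th:CP} and Lemma \ref{lem:crit}(i).
\end{proof}

\section{Bipartitions with a small subsystem}\label{sec:small}

Below the threshold, $\lambda$ is close to an affine function of $\cos\theta$. We show that it is monotone on $[0,\pi]$ with high probability, so that the PPT test decides separability. Put
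\[
\kappa_\sigma:=\frac{\sigma^2}{u_*^2-1}=\frac\sigma4\big(\sqrt{\sigma^2+8}-\sigma\big).
\]

\begin{theorem}\label{thm:small}
Fix $\sigma>0$ and suppose that $1\le l\le n^{2/3}\log^{-150}n$. As $n\to\infty$:
\begin{enumerate}
\item[(i)] $\esep=\max(0,-\nu)$ with probability tending to $1$. In particular,
\[
\PP(S\text{ is separable})\to\tfrac12,\qquad\PP(S\text{ is PPT and entangled})\to0 .
\]
\item[(ii)] If $l$ is fixed, $n\nu$ converges in law to $\kappa_\sigma\langle\mathsf g,\mathsf g'\rangle$, where $\mathsf g,\mathsf g'$ are independent standard Gaussian vectors in $\mathbb R^{2l}$. If $l\to\infty$, then $n\nu/\sqrt{2l}$ converges in law to $\mathcal N(0,\kappa_\sigma^2)$.
\end{enumerate}
\end{theorem}

\subsection{The top of the spectrum of the large subsystem}

\begin{lemma}\label{lem:gap}
Let $\mu_1>\mu_2>\cdots$ be the eigenvalues of $W+\ii J_{2n}$, with unit eigenvectors $v_1,v_2,\dots$ Then $\E(\mu_1-\mu_2)^{-1}\le CN\tau$ for large $N$, and $|v_1^\top v_1|\le C\tau$ w.o.p.
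\end{lemma}

\begin{proof}
The top eigenvectors of $H_0$ are $v_1\oplus0$ and $0\oplus\bar v_1$. Lemma \ref{lem:overlap} with $s=0$, $j=k=0$, $a=1$, together with Proposition \ref{prop:edge}, gives $|v_1^\top v_1|\le C(E-\mu_1)/\tau\le C\tau$ w.o.p.

For the gap, apply Gaussian integration by parts to the gradient of the convex function $W\mapsto q^{-1}\log\Tr e^{q(W+\ii J_{2n})}$, and let $q\to\infty$. Its first two derivatives converge almost surely to those of $\mu_1$. Fatou's lemma and second order perturbation theory give
\[
\E\,v_1^*Wv_1\ge\frac{2\sigma^2}N\,\E\sum_{k\ge2}\frac{1+|v_k^\top v_1|^2}{\mu_1-\mu_k}.
\]
By Proposition \ref{prop:edge} for the parameters $\sigma$ and $(1+\tau)\sigma$, w.o.p.
\[
\tau\,v_1^*Wv_1\le\lambda_{\max}\big((1+\tau)W+\ii J_{2n}\big)-\mu_1\le2\tau\sigma^2M_*+C\tau^2 .
\]
Since $\E\|W\|^2\le CN$, the exceptional event is negligible. Hence
\[
\E\frac1N\sum_{k\ge2}\frac1{\mu_1-\mu_k}\le M_*+C\tau .
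\]
All terms are positive, and w.o.p.
\[
\frac1N\sum_{k\ge3}\frac1{\mu_1-\mu_k}\ge\st(z_*)-\frac2{N(z_*-\mu_1)}\ge M_*-C\tau .
\]
Taking expectations and subtracting proves the claim.
\end{proof}

From now on, $l$ satisfies the assumption of Theorem \ref{thm:small}. Write
\[
W=\begin{bmatrix}W_A&\mathsf B\\\mathsf B^\top&W_B\end{bmatrix},\qquad H_A=W_A+\ii J_{2m}.
\]
Let $\mu_k$ now denote the eigenvalues of $H_A$, and let $v$ be its unit top eigenvector. Set
\[
\rho=N^{-2/3}\log^{-5}N,\qquad\alpha=N^{2/3}\log^{17}N,\qquad
\omega=\alpha\sqrt l/N\le C\log^{-58}N .
\]
With probability tending to $1$, we have $|v^\top v|\le C\tau$ and, for all complex $z$ with $|z-\mu_1|=\rho$,
\begin{equation}\label{eq:good}
\mu_1-\mu_2\ge2\rho,\quad\|(z-H_A)^{-1}\|_2\le\alpha,\quad
\Big|z-u_*-\frac{\sigma^2}N\Tr(z-H_A)^{-1}\Big|\le\frac{C\alpha}N .
\end{equation}
Indeed, $H_A$ is the model of Lemma \ref{lem:gap} with $m$ modes and parameter $\sigma\sqrt{m/n}$. That lemma and Markov's inequality give the bounds on $v^\top v$ and on the gap. Let $z_*$ and $\st$ be given by Proposition \ref{prop:edge} for this model. Since $|z-\mu_k|\ge\rho$ and $|z-z_*|\le C\tau^2$, we have $z_*-\mu_k\le C|z-\mu_k|\log^{13}N$. Together with $|\st'(z_*)|\le C/\tau$, this gives
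\[
\|(z-H_A)^{-1}\|_2^2\le CN\tau^{-1}\log^{26}N\le\alpha^2,\qquad
|\st(z)-\st(z_*)|\le C\tau\log^{13}N=C\alpha/N .
\]
The last bound in \eqref{eq:good} follows from $R-\sigma^2M_*=u_*$, since the change of parameter moves $u_*$ by only $O(l/n)$.

\subsection{Coupling the small subsystem}

\begin{prop}\label{prop:cos}
Fix $W_A$ satisfying \eqref{eq:good}, and put $\xi=\mathsf B^\top v$. With overwhelming probability over the other blocks, $\lambda$ extends analytically to the strip $|\operatorname{Im}\theta|<1$, and uniformly on this strip
\[
\lambda(\theta)=b_0+b_1\cos\theta+O\Big(\frac{\sqrt l}{N\log^2N}\Big),\qquad
b_1=\frac{\xi^*\ii J_{2l}\,\xi}{u_*^2-1},
\]
where $b_0$ does not depend on $\theta$.
\end{prop}

\begin{proof}
\emph{Step 1: a rescaled flow.} Fix complex numbers $z,\theta$ with $|z-\mu_1|=\rho$ and $|\operatorname{Im}\theta|\le1$. Put $d=\sigma^2M_*l/n$ and
\[
\cR=(z-H_A\oplus\bar H_A)^{-1},\qquad
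\Gamma=\big(u_*-\ii J_{2l}\otimes\e(\theta)\big)^{-1}=\frac{u_*+\ii J_{2l}\otimes\e(\theta)}{u_*^2-1}.
\]
Let $P_A,P_B$ be the projections onto the two subsystems. Let $\Tr_A,\Tr_B$ be the partial traces of the two diagonal blocks, with values in the $2\times2$ matrices. Take a matrix Brownian motion $W'_t$ with $W'_1=W-W_A\oplus0$, and define
\[
Q_t=\cR^{-1}\oplus\Gamma^{-1}+t\big(dP_A+(z+d-u_*)P_B\big)-W'_t ,
\]
so that $Q_1=z+d-H_\theta$. With $\Sigma=\alpha^{1/2}P_A+l^{1/4}P_B$, set
\[
Y_t=(\Sigma Q_t\Sigma)^{-1},\qquad U_t=Y_t-Y_0,\qquad\Xi_t=\Sigma W'_t\Sigma .
\]
The matrix $Y_0=\alpha^{-1}\cR\oplus l^{-1/2}\Gamma$ is block diagonal, and $\|Y_0\|_2\le C$. The $AA$ block of $\Xi_1$ vanishes. Its other entries have variance at most $C\omega$, because $l/N\le\omega$. Hence, for deterministic $P,P'$,
\begin{equation}\label{eq:qv}
\E|\Tr P\Xi_1|^2\le C\omega\|P\|_2^2,\qquad
\E\|P\Xi_1P'\|_2^2\le C\omega\|P\|_2^2\|P'\|_2^2 .
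\end{equation}
The map $\mathcal S(Y):=\E[\Xi_1Y\Xi_1]$ is given by
\begin{align*}
\mathcal S(Y)={}&\sigma^2\omega\big(P_A\otimes\Tr_BY+P_B\otimes\Tr_AY+P_AY^{\mathsf t}P_B+P_BY^{\mathsf t}P_A\big)\\
&+\frac{\sigma^2l}N\big(P_B\otimes\Tr_BY+P_BY^{\mathsf t}P_B\big).
\end{align*}
For the norm $\|Y\|_*:=\|Y\|_2+\|\Tr_AY\|_2+\|\Tr_BY\|_2$, we have $\|\mathcal S(Y)\|\le C\omega\|Y\|_*$ and $\|Y\|_*\le C\|Y\|_1$. It\^o's formula gives
\begin{equation}\label{eq:flow}
\dd Y=Y\,\dd\Xi\,Y+Y\big(\Omega+\mathcal S(U)\big)Y\,\dd t,
\end{equation}
where $\Omega=\mathcal S(Y_0)-\alpha dP_A-\sqrt l\,(z+d-u_*)P_B$. Since $\Tr_B\Gamma=2lM_*I_2$ and $\Tr_A\cR=\Tr(z-H_A)^{-1}\,I_2$, we find
\[
\Omega=\sqrt l\,\Big(\frac{\sigma^2}N\Tr(z-H_A)^{-1}+u_*-z\Big)P_B+\frac{\sigma^2l}NP_BY_0^{\mathsf t}P_B .
\]
Thus $\Omega$ is supported on the $BB$ block, and $\|\Omega\|\le C\omega$ by \eqref{eq:good}.

\emph{Step 2: expansion to second order.} Stop the flow when $\|U\|_*$ reaches $1$. Until then $\|Y\|_2\le C$, so the drift in \eqref{eq:flow} has trace norm at most $C\omega$. By \eqref{eq:qv}, the martingale parts of $U$, $\Tr_AU$ and $\Tr_BU$ have quadratic variation at most $C\omega$. By \eqref{eq:mart}, w.o.p.\ the flow is not stopped before time $1$, and
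\[
\sup_{t\le1}\|U_t\|_*\le C\omega^{1/2}\log N .
\]
In particular every $Q_t$ is invertible. In the next two uses of \eqref{eq:mart}, we stop the process when a bound already proved fails. The martingale $\int(Y\dd\Xi\,Y-Y_0\dd\Xi\,Y_0)$ has quadratic variation at most $C\omega^2\log^2N$. So w.o.p.
\begin{equation}\label{eq:first}
\sup_{t\le1}\|U_t-Y_0\Xi_tY_0\|_2\le C\omega\log^2N .
\end{equation}

Now consider the scalar $\Tr P_AY_t$. The term $\mathcal S(U)$ contributes $O(\omega^{3/2}\log N)$ to its drift. Since $P_AY_0P_B=0$, the term $\Omega$ contributes $\Tr(P_AU\Omega U)=O(\omega^2\log^2N)$. The martingale part is $\int\Tr(YP_AY\,\dd\Xi)$. With $\Pi=Y_0P_AY_0$, the estimate \eqref{eq:first} gives
\[
\big\|Y_tP_AY_t-\Pi-\Pi\Xi_tY_0-Y_0\Xi_t\Pi\big\|_2\le C\omega\log^2N .
\]
The term $\Pi$ contributes nothing, since it is supported on the $AA$ block. By It\^o's product rule, the next two terms contribute $\Tr\Pi\big(\Xi_1Y_0\Xi_1-\mathcal S(Y_0)\big)$. By \eqref{eq:qv} and \eqref{eq:mart}, the remainder contributes $O(\omega^{3/2}\log^3N)$ w.o.p.

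Finally, $\Tr Q_1^{-1}=\alpha\Tr P_AY_1+\sqrt l\,\Tr P_BY_1$ and $\sqrt l\le\alpha\omega$. Undoing the scaling, we obtain
\begin{equation}\label{eq:trace}
\Tr(z+d-H_\theta)^{-1}=\Tr\cR+\Tr\Gamma+\Tr\cR^2(\mathsf B\Gamma\mathsf B^\top-d)+O(\alpha\omega^{3/2}\log^3N).
\end{equation}

\emph{Step 3: extracting the eigenvalue.} Apply Step 2 on an $N^{-10}$-net of pairs $(z,\theta)$, with $\theta$ taken modulo $2\pi$. On the net, $\|Q_t^{-1}\|\le C\alpha$. The matrix $Q_t$ is Lipschitz in $(z,\theta)$ with a bounded constant, and $\|\mathsf B\|\le N$ w.o.p. By the resolvent identity, w.o.p.\ the invertibility of all $Q_t$ and the estimate \eqref{eq:trace} hold simultaneously for all $(z,\theta)$.

For real $\theta$ and $z=\mu_1\pm\rho$, the matrices $Q_t$ are Hermitian, so their inertia does not depend on $t$. The matrix $Q_0$ is positive for $z=\mu_1+\rho$, and has exactly two negative eigenvalues for $z=\mu_1-\rho$. Hence the circle $|z-\mu_1|=\rho$ encloses exactly the top pair of eigenvalues of $H_\theta-d$. These two are equal, so
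\[
\lambda(\theta)=\mu_1+d+\frac1{4\pi\ii}\oint(z-\mu_1)\Tr(z+d-H_\theta)^{-1}\,\dd z .
\]
The right side is analytic on the strip. Insert \eqref{eq:trace}. The terms $\Tr\cR$ and $\Tr\Gamma$ integrate to zero, and $\frac1{2\pi\ii}\oint(z-\mu_1)\cR^2\dd z$ is the projection onto the span of $v\oplus0$ and $0\oplus\bar v$. Therefore
\[
\lambda(\theta)=\mu_1+\frac{u_*|\xi|^2+\cos\theta\;\xi^*\ii J_{2l}\xi}{u_*^2-1}+O(\rho^2\alpha\omega^{3/2}\log^3N).
\]
To conclude, note that $\rho^2\alpha\omega^{3/2}\log^3N=\frac{\sqrt l}N\omega^{1/2}\log^{27}N\le C\frac{\sqrt l}N\log^{-2}N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Condition on $W_A$ satisfying \eqref{eq:good} and $|v^\top v|\le C\tau$. Choose the phase of $v=x+\ii y$ so that the real vectors $x,y$ are orthogonal. Then $2|x||y|=(1-|v^\top v|^2)^{1/2}=1-o(1)$. The Gaussian vectors $\mathsf B^\top x$ and $\mathsf B^\top y$ are independent, and $\xi^*\ii J_{2l}\xi=-2\langle\mathsf B^\top x,J_{2l}\mathsf B^\top y\rangle$. Hence
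\begin{equation}\label{eq:b1}
b_1=(1-o(1))\,\frac{\kappa_\sigma}N\langle\mathsf g,\mathsf g'\rangle,
\end{equation}
with $\mathsf g,\mathsf g'$ independent standard Gaussian vectors in $\mathbb R^{2l}$. Conditioning on $\mathsf g$ shows that $\PP(|\langle\mathsf g,\mathsf g'\rangle|\le\varepsilon\sqrt l)\le C\varepsilon$ for all $l\ge1$. So $|b_1|\ge\sqrt l/(N\log N)$ with probability tending to $1$.

Let $f(\theta)=\lambda(\theta)-b_0-b_1\cos\theta$. By Proposition \ref{prop:cos} and Cauchy's estimate, $|f''|\le C\sqrt l/(N\log^2N)$ on the real line. Since $f$ is even and $2\pi$-periodic, $f'(0)=f'(\pi)=0$. It follows that, for $0\le\theta\le\pi$,
\[
\lambda'(\theta)=-\sin\theta\,\Big(b_1+O\Big(\frac{\sqrt l}{N\log^2N}\Big)\Big).
\]
With probability tending to $1$, the function $\lambda$ is therefore monotone on $[0,\pi]$. Part (i) follows from Lemma \ref{lem:crit} and Theorem \ref{thm:half}. Finally, $\nu=2b_1+o(\sqrt l/N)$ with probability tending to $1$. Part (ii) follows from \eqref{eq:b1} and, when $l\to\infty$, the central limit theorem.
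\end{proof}

\end{document}
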